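# The Price of Personal Feature Importance

Claude

*Autonomous unpublished manuscript*

## Abstract

A feature importance score is usually built in two steps: a value function rates sets of features, and an importance function turns the ratings into scores. Harel, Obolski and Gilad-Bachrach showed by example that local Marginal Contribution Importance (MCI) scores need not average to the global score, and traced the failure to the second step. The first step is also a design choice, since one global value is the mean of many different local values. We ask whether a better choice removes the inconsistency.

We answer this for all local values that depend only on the information in the features being valued, with no regularity assumption. MCI is consistent exactly when each local value is the global value times a label weight, so that all patients with the same outcome receive the same explanation. Up to absolute constants, the worst inconsistency on two features equals the distance from this family. Under a dummy property, every nonlinear sublinear importance function also forces identical explanations within each label. Finally, we prove a square-root law. If the local value ever distinguishes two individuals with the same label, then features of global importance at most $\varepsilon$ can have mean local MCI and mean absolute Shapley value of order $\sqrt\varepsilon$ or more. The exponent is optimal.

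## 1 Introduction

*Feature importance* scores describe how much each feature contributes to predicting a target, either in a population (*global*) or for one individual (*local*). Scores such as SHAP [3], SAGE [4] and MCI [2] first attach a value to every set of features and then combine the marginal contributions of each feature. The first two take a weighted mean, and MCI takes the maximum.

Harel et al. [1] proposed that both steps should commute with averaging over the population. They hoped to obtain in this way a local explanation of the data, one that says which traits of a particular patient account for his stroke. Instead they found two instances, with value functions given by a table, on which MCI does not commute with averaging. Thus MCI cannot be consistent for *all* value functions. To explain patients, however, *one* good value function would suffice, and there are many candidates. Table 1 lists five local values whose mean is the mutual information.

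**Table 1.** Local values of a feature set $S$ at an instance $(x,y)$ that average to $I(Y;X_S)$. Here $\pi$ is the law of $Y$. A rule is *personal* if it can distinguish two instances with the same label.

| Name | Local value | Personal |
|---|---|---|
| Pointwise information [4, 9] | $\log\big(p(y\mid x_S)/\pi(y)\big)$ | yes |
| Entropy reduction [5, 6] | $H(\pi)-H(p(\cdot\mid x_S))$ | yes |
| Surprise [6] | $\mathrm{KL}(p(\cdot\mid x_S)\,\Vert\,\pi)$ | yes |
| Label-specific information [7] | $\mathrm{KL}(P_{X_S\mid y}\,\Vert\,P_{X_S})$ | no |
| Rescaled global value | $w(y)\,I(Y;X_S)$, with $\mathbb E w(Y)=1$ | no |

Earlier work mostly examines such candidates one at a time. Covert et al. [4] and Sutera et al. [5] obtain local-global consistency from the linearity of the Shapley value. Bassan et al. [11] contrast the monotone global value functions of formal explanations with their non-monotone local counterparts. In information theory, DeWeese and Meister [6] single out entropy reduction by a chain rule, at the cost of negative values. Finn and Lizier [9] split pointwise information into two non-negative parts, and Lizier et al. [10] discuss the difficulty of localizing a minimum of information terms. Other impossibility results for attribution concern counterfactual model behavior [12] or rankings under collinearity [13]. We know of no work that determines which local values make a nonlinear score consistent.

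Here we treat the local value function as the unknown. We find that the last row of Table 1 is the only way to repair MCI. We also settle a related question. The example in [1] uses *globally admissible* instances, for which no feature ever lowers the value. Its authors note that real instances can fail to be admissible, as when a non-smoker carries a lighter. We show that every personal value function has such instances, and determine how large their negative contributions must be.

Section 2 sets up the framework. Section 3 studies consistency between individuals and the population, and Section 4 studies negative contributions. Each states the expected properties, presents the inconsistency and discusses it. Complete proofs are in the Appendix.

Our contributions are: (1) a classification of the local values for which MCI is consistent, with two-sided error bounds and an extension to sublinear scores; (2) a sharp square-root law relating the local and global importance of weak features under every personal value function.

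## 2 Framework

The target $Y$ takes values in a finite set and has a fixed law $\pi$ of full support. An **observation** is a finite-valued random variable $Z$ distributed jointly with $Y$. Let $p_Z$ be the conditional law of $Y$ given $Z$. Fix a continuous concave function $H$ on the probability simplex, and put
$$V(Z)=H(\pi)-\mathbb E\,H(p_Z).$$
We assume $V(Y)>0$. This is the usual reduction in optimal risk [2, 4]. It includes mutual information, explained variance and gain in accuracy.

A **data set** $\mathcal D$ is a joint law of $Y$ and finitely many observations $X=(X_f)_{f\in\mathcal F}$. Its global value function $\nu(\mathcal D)$ is $S\mapsto V(X_S)$. This set function is **valid**, meaning that it is non-decreasing and vanishes at $\emptyset$. A **value rule** assigns, in every data set, a local value function $\nu(x,y):S\mapsto\nu(x,y,S)$ to each instance $(x,y)$ of positive probability, with $\nu(x,y,\emptyset)=0$. All value rules below are assumed to have the next two properties.

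**Property 1 (Value Consistency [1]).** $\mathbb E\,\nu(X,Y,S)=V(X_S)$ for every data set and every $S$.

**Property 2 (Information Dependence).** The number $\nu(x,y,S)$ is determined by $(x_S,y)$ and the law of $(X_S,Y)$. It is unchanged when $X_S$ is replaced by a one-to-one recoding, in the same or another data set.

Property 2 combines two requirements. Deleting features outside $S$ should not change the value of $S$, as in the elimination operation behind MCI [1, 2]. Also, adding a feature computed from those already in $S$ should not change it. Every rule in Table 1 has both properties. We assume no continuity, and allow arbitrary dependence on the law of $(X_S,Y)$.

By Property 2, a rule attaches to each observation $Z$ a random variable $\lambda(Z)$, a function of $(Z,Y)$, such that
$$\nu(X,Y,S)=\lambda(X_S),\qquad \mathbb E\,\lambda(Z)=V(Z).$$
The rule is **impersonal** if every $\lambda(Z)$ is a function of $Y$ alone, and **personal** otherwise.

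An **importance function** $\varphi(v,f)$ scores a feature from a set function $v$. Write $\Delta_f(v,S)=v(S\cup\{f\})-v(S)$ for a *context* $S\subseteq\mathcal F\setminus\{f\}$, and let $n=|\mathcal F|$. Our main examples are
$$\mathrm{MCI}(v,f)=\max_S\Delta_f(v,S),\qquad \mathrm{Sh}(v,f)=\sum_S\frac{|S|!\,(n-|S|-1)!}{n!}\,\Delta_f(v,S).$$
For a random variable $\xi$, we write $\|\xi\|=\mathbb E|\xi|$, and $\xi_+,\xi_-$ for its positive and negative parts.

## 3 The Individual-Population relation

The importance of a risk factor in a population should be the mean of its importance for the members. At the same time, two patients with the same disease may have it for different reasons, and a local explanation should be able to say so. For MCI these wishes exclude each other.

### 3.1 Expected properties

**Property 3 (Importance Consistency [1]).** A rule is *consistent* for $\varphi$ if
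$$\mathbb E\,\varphi(\nu(X,Y),f)=\varphi(\nu(\mathcal D),f)$$
for every data set and every feature.

For MCI we measure the failure of this property by
$$\mathrm{gap}(\mathcal D,f)=\mathbb E\,\mathrm{MCI}(\nu(X,Y),f)-\mathrm{MCI}(\nu(\mathcal D),f),$$
which is non-negative by convexity. Let $\delta$ be its supremum over data sets with two features, and $\Gamma$ its supremum over all data sets.

The next property also holds for every rule in Table 1. We assume it only where stated.

**Property 4 (Dummy Observation).** If $B$ is independent of $Y$ given $A$, then $\lambda(A,B)=\lambda(A)$.

### 3.2 The individual-population inconsistency

A *label weight* is a function $w\ge0$ of the label with $\mathbb E\,w(Y)=1$.

**Theorem 1.** *A value rule is consistent for MCI if and only if there is a label weight $w$ such that, in every data set,*
$$\nu(x,y,S)=w(y)\,V(X_S).$$
*Consistency on data sets with two features already forces this form.*

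***Proof sketch.*** If two features have zero global interaction, the two contexts of each feature tie. Consistency then forces a tie for every individual. Now take observations $A,B$ of equal value, and an observation $C$ with $V(A)+V(C)=V(Y)$. Attach a random key to $A$, and attach to $C$ an encryption of $(A,B,C,Y)$ under that key. The two resulting features have zero interaction. Replacing $A$ by $B$ does not change their joint information, so $\lambda(A)=\lambda(B)$. Hence the local value depends only on the label and the global value, and Cauchy's equation makes the dependence linear. See Section B.1. $\square$

The classification is stable: a rule can be only as personal as it is inconsistent. Define
$$d=\inf_w\sup_Z\|\lambda(Z)-w(Y)V(Z)\|,$$
where $w$ ranges over label weights. For each label, take the difference between the largest and smallest value of $\lambda(Z)$ among instances with that label. Let $\mathrm{spread}(Z)$ be the $\pi$-average of these differences.

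**Theorem 2.** *(a) Every value rule satisfies $\frac23\delta\le d\le40\,\delta$.*

*(b) Under Property 4, $\mathrm{spread}(Z)\le2\Gamma$ for every $Z$, and the constant $2$ is optimal.*

The proofs are in Sections B.1 and B.2. The constants do not depend on $H$, $\pi$ or the number of labels. For pointwise information the spread is unbounded, so $\Gamma=\infty$, although the global MCI never exceeds the entropy of the label.

One might hope to escape by softening the maximum. Call a function *sublinear* if it is convex and positively homogeneous. Examples are MCI, MCI restricted to contexts of size at most $k\ge1$, and the $\ell_p$ norm of the marginal contributions for $p>1$. With at least two features, none of these is linear on valid set functions.

**Theorem 3.** *Let $H$ be strictly concave and assume Property 4. Fix $\mathcal F$ and $f\in\mathcal F$. Suppose that $\varphi(\cdot,f)$ is real-valued and sublinear, and does not agree with a linear function on the valid set functions. If the identity in Property 3 holds for $f$ on all data sets with feature set $\mathcal F$, then there is a function $g$ with*
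$$\lambda(Z)=g(Y,V(Z))\quad\text{for every observation }Z.$$
*In particular, the rule is impersonal.*

***Proof sketch.*** For each level $a$ strictly between $0$ and $V(Y)$, we find a set function $v$ and a set $S$ with $v(S)=a$ such that $\varphi$ bends at $v$ along the coordinate $S$. By secret sharing, we can replace the observation held by $S$ with a nearby one of equal value while keeping all other local values fixed. Equality in Jensen's inequality prevents the local value of $S$ from changing. Finitely many such replacements connect any two observations of value $a$. See Section B.3. $\square$

### 3.3 Discussion of the individual-population relation

Theorem 1 leaves a unique consistent explanation up to label weights: each patient receives a multiple of the population's scores. Enlarging the local score does not help. Any score with the Marginal Contribution and Elimination properties of [2] is at least MCI, so if it averages to the global MCI, the gap is zero and Theorem 1 applies.

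The encryption in the proof is a collider, of the kind discussed in [1]. The key is independent of the target and becomes informative once the encrypted variable is observed. The phenomenon is not confined to cryptographic data. Section C.1 shows that it occurs in linear regression with two Gaussian features.

Two options remain available. A linear importance function, such as the Shapley value, is consistent for every rule. Alternatively, one can select the globally best context and report each individual's contribution in that context, in the manner considered in [10]. This averages to the global MCI, but it leaves the two-step framework, because the score is no longer determined by the local value function.

## 4 The Gain-Harm relation

Carrying a lighter helps to predict cancer in a population, but misleads us about a non-smoker who carries one [1]. It is natural to seek a local value under which such harm is absent, or at least comparable to the global gain.

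### 4.1 Expected properties

**Property 5 (Admissibility).** Every instance of every data set is globally admissible in the sense of [1], that is, $\nu(x,y)$ is valid.

**Property 6 (Proportionality).** There is a constant $C$ such that, on every data set with two features,
$$\mathbb E\,|\mathrm{Sh}(\nu(X,Y),f)|\le C\cdot\mathrm{MCI}(\nu(\mathcal D),f).$$

Admissibility makes local Shapley values non-negative, so it implies Proportionality with $C=1$. Label-specific information has both properties, by the data processing inequality.

### 4.2 The gain-harm inconsistency

**Theorem 4 (Square-root law).** *For every personal value rule there is $c>0$ with the following property. For all sufficiently small $\varepsilon>0$, some data set with two features has a feature $f$ with $\mathrm{MCI}(\nu(\mathcal D),f)\le\varepsilon$ and*
$$\mathbb E\,\mathrm{MCI}(\nu(X,Y),f)\ge c\sqrt\varepsilon,\qquad \mathbb E\,|\mathrm{Sh}(\nu(X,Y),f)|\ge c\sqrt\varepsilon .$$
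*The exponent is optimal: for pointwise information on two features, both means are $O(\sqrt\varepsilon)$ whenever the global MCI is at most $\varepsilon\le1$.*

**Corollary 5.** *A rule with Property 5 or Property 6 is impersonal.*

The corollary follows because $c\sqrt\varepsilon>C\varepsilon$ for small $\varepsilon$.

***Proof sketch of Theorem 4.*** Join the prior to each posterior of a personal observation by a path of $N$ small steps. Along one path the local value changes by a fixed amount. Merging neighboring points of that path in pairs changes the local value by at least order $1/N$ in absolute mean. By concavity, it changes the global value by only $O(1/N^2)$. The feature $f$ is a key that undoes the merging. See Section B.4. $\square$

### 4.3 Discussion of the gain-harm relation

The signed local Shapley values in Theorem 4 average to at most $\varepsilon$. Their negative parts therefore average to at least $(c\sqrt\varepsilon-\varepsilon)/2$. For these features, the consistency of the Shapley value comes from a nearly complete cancellation between individuals who are helped and individuals who are harmed.

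Averaging absolute local scores, a common practice [8], removes this cancellation. So does taking a maximum over contexts. Under any personal rule, both summaries can exceed the global MCI, and hence the global Shapley value, by an unbounded factor. In particular, relaxing Property 3 to hold within a constant factor still permits no personal version of MCI.

## 5 Conclusion

We asked whether the local-global inconsistency of MCI can be removed by choosing the local value function. It can, but only by giving the same explanation to everyone with the same label. This loss is also forced by nonlinear sublinear scores, under the dummy property, and by the demand that no feature ever harm an individual.

Our theorems concern rules that must work across data sets, so a particular data set may still be consistent under a personal rule. They also use one importance function at both levels, apart from the remark in Section 3.3. We have not classified unrelated pairs of local and global importance functions, and we do not know the best constant in Theorem 2(a).

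## A Additional Properties

Unless stated otherwise, new coins and keys are independent of everything defined before them. The symbol $*$ denotes a blank outcome. Since $\lambda(Z)$ is determined by $(Z,Y)$ and its law, relations obtained from different data sets can be combined on one probability space.

### A.1 Properties of the global value

The following are immediate from the definition of $V$ and Jensen's inequality.

**(V1)** If $A$ is a function of $B$, then $0\le V(A)\le V(B)\le V(Y)$. If $B$ is independent of $Y$ given $A$, then $V(A,B)=V(A)$. If $Z$ determines $Y$, then $V(Z)=V(Y)$.

**(V2)** If an index $G$ is independent of $(Y,Z^1,\dots,Z^k)$, then $V(G,Z^G)=\sum_j\Pr(G=j)\,V(Z^j)$.

Let $R_t$ equal $Y$ when a coin of bias $t$ lands heads, and $*$ otherwise. By (V2), $V(R_t)=tV(Y)$. We write
$$u_t=\mathbb E[\lambda(R_t)\mid Y].$$

### A.2 Realizing nested families

A family of observations $(Z_S)_{S\subseteq\mathcal F}$ is *nested* if $Z_\emptyset$ is constant and $Z_S$ is a function of $Z_T$ whenever $S\subseteq T$. The next lemma uses standard additive secret sharing [14]. See [15] for secret sharing as a test of information measures.

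**Lemma 6.** *Assume Property 4. For every nested family there are features $(X_f)_{f\in\mathcal F}$ with $\lambda(X_S)=\lambda(Z_S)$ and $V(X_S)=V(Z_S)$ for all $S$.*

***Proof.*** Code all the $Z_T$ in a cyclic group $\mathbb Z_q$. For each nonempty $T$, independently, split $Z_T$ into shares indexed by $f\in T$, uniform subject to having sum $Z_T$. Let $X_f$ list the shares with index $f$.

If $T\not\subseteq S$, then $X_S$ contains a proper subset of the shares of $Z_T$. If $T\subseteq S$, it contains all of them, which is equivalent to containing $Z_T$ and all but one share. Proper subsets of shares are jointly uniform given $Y$ and the whole family. By nestedness, $X_S$ is therefore a recoding of $(Z_S,N_S)$, where $N_S$ is independent of $(Y,Z_S)$. Apply Properties 2 and 4 and (V1). $\square$

## B Proofs of the Inconsistencies

In Sections B.1–B.3 we rescale $H$ and $\lambda$ so that $V(Y)=1$.

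### B.1 Theorem 1 and Theorem 2(a)

For a data set with features $A,B$, put $J=\lambda(A,B)-\lambda(A)-\lambda(B)$. The local MCI of $A$ is $\lambda(A)+J_+$, and its global MCI is $V(A)+(\mathbb EJ)_+$. Hence
$$\mathrm{gap}=\tfrac12\big(\|J\|-|\mathbb EJ|\big).\tag{1}$$
Suppose $\|\lambda(Z)-w(Y)V(Z)\|\le d'$ for all $Z$. Then $\|J-w(Y)\mathbb EJ\|\le3d'$, so $\|J\|\le|\mathbb EJ|+3d'$. This proves $\delta\le\frac32d$.

For the other inequality, assume $e:=2\delta<\infty$. By (1),
$$V(A,B)=V(A)+V(B)\ \Longrightarrow\ \|\lambda(A,B)-\lambda(A)-\lambda(B)\|\le e.\tag{2}$$
Taking $B=A$ in (1) gives $J=-\lambda(A)$, and so
$$\|\lambda(A)\|\le V(A)+e.\tag{3}$$

*Step 1: observations of equal value.* Let $V(A)=V(B)=a$, with any joint law, and let $C=R_{1-a}$. Code $W=(A,B,C,Y)$ injectively in $\mathbb Z_q$. Let $K$ be a uniform key in $\mathbb Z_q$, and put $K'=W+K$. Each of $K,K'$ is independent of $W$, so
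$$V(A,K)=V(B,K)=a,\qquad V(C,K')=1-a,\qquad V(K)=0.$$
Both $((A,K),(C,K'))$ and $((B,K),(C,K'))$ are recodings of $(W,K)$, which has value $1$. Applying (2) to these two pairs and subtracting gives $\|\lambda(A,K)-\lambda(B,K)\|\le2e$. Applying (2) also to the pairs $(A,K)$ and $(B,K)$, the term $\lambda(K)$ cancels and we obtain
$$\|\lambda(A)-\lambda(B)\|\le4e.\tag{4}$$

*Step 2: removing the individual.* Let $V(Z)=t$, and take $R_t$ with a fresh coin. Then $\mathbb E[\lambda(R_t)\mid Z,Y]=u_t$. Conditional expectation contracts the norm, so (4) gives
$$\|\lambda(Z)-u_t\|\le4e.\tag{5}$$

*Step 3: linearity.* For $s+t\le1$, couple $R_s$ and $R_t$ through coins that are jointly independent of $Y$ and never both land heads. By (V2), $V(R_s,R_t)=s+t$. Apply (2) to this pair and (5) to $Z=(R_s,R_t)$, and condition on $Y$:
$$\|u_{s+t}-u_s-u_t\|\le5e.$$
We finish with a doubling argument in the style of Hyers [16]. Put $r_t=u_t-tu_1$ and $M=\sup_t\|r_t\|$, which is finite by (3). For $t\le\frac12$ we have $\|r_{2t}-2r_t\|\le5e$, so $\|r_t\|\le(M+5e)/2$. For $t>\frac12$ we have $\|r_t+r_{1-t}\|\le5e$, because $r_1=0$. Thus $M\le(M+5e)/2+5e$, that is, $M\le15e$.

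Since $u_1=\lambda(Y)$ has mean $1$, (3) gives $b:=\mathbb E(u_1)_-\le e/2$. The label weight $w(Y)=(u_1)_+/(1+b)$ satisfies $\|w(Y)-u_1\|\le2b\le e$. Altogether, for every $Z$,
$$\|\lambda(Z)-w(Y)V(Z)\|\le4e+15e+e=40\,\delta.$$
This proves Theorem 2(a). With $\delta=0$ it gives the form in Theorem 1. Conversely, a rule of that form is consistent on all data sets, because MCI is positively homogeneous. $\square$

### B.2 Theorem 2(b)

Let $Z^1,\dots,Z^k$ be conditionally independent given $Y$, with each $(Z^i,Y)$ distributed as $(Z,Y)$. Put $W=(Y,Z^1,\dots,Z^k)$ and $\mathcal F=\{f,1,\dots,k\}$. We define two nested families. In both, $Z_\emptyset$ and $Z_{\{f\}}$ are constant, and $Z_T=W$ whenever $T$ contains at least two of $1,\dots,k$.

In the first family, $Z_{\{i\}}$ is constant and $Z_{\{i,f\}}=Z^i$. The global MCI of $f$ is $V(Z)$, so Lemma 6 gives
$$\Gamma\ge\mathbb E\max_i\lambda(Z^i)-V(Z).$$
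In the second, $Z_{\{i\}}=Z^i$ and $Z_{\{i,f\}}=W$. The global MCI is $1-V(Z)$, and the local MCI is at least $\lambda(W)-\min_i\lambda(Z^i)$. Since $\mathbb E\lambda(W)=1$,
$$\Gamma\ge V(Z)-\mathbb E\min_i\lambda(Z^i).$$
Adding these and letting $k\to\infty$ gives $2\Gamma\ge\mathrm{spread}(Z)$.

For optimality, fix a law $\mu$ on the simplex with mean $\pi$ and two distinct interior atoms of mass $\frac12$. Let $\sigma$ equal $1$ on one atom and $-1$ on the other. For $c>0$, define
$$\lambda(Z)=\begin{cases}V(Z)+c\,\sigma(p_Z)&\text{if }p_Z\text{ has law }\mu,\\ V(Z)&\text{otherwise.}\end{cases}\tag{6}$$
This rule has Properties 1, 2 and 4. If $p_A$ and $p_{(A,B)}$ both have law $\mu$, they are equal, since $p_A=\mathbb E[p_{(A,B)}\mid A]$ and their second moments agree. Hence every local marginal contribution is within $c$ of the global one, and $\Gamma\le c$. An observation with posterior law $\mu$ has spread $2c$. $\square$

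### B.3 Theorem 3

Write $\varphi(v)$ for $\varphi(v,f)$, and let $\mathbf e_S$ be the coordinate vector of a nonempty set $S$. At each $v$, sublinearity provides a linear function $P\le\varphi$ with $P(v)=\varphi(v)$. Its contact set $\mathcal K=\{\varphi=P\}$ is convex.

Call $\varphi$ *flat* at $v$ in a direction $h$ if $t\mapsto\varphi(v+th)$ is affine near $0$. Since $\varphi-P$ is non-negative and vanishes at $v$, this holds exactly when $v\pm th\in\mathcal K$ for some $t>0$. By convexity of $\mathcal K$, a sum of flat directions is flat.

**Lemma 7.** *For every $a\in(0,1)$ there are a strictly increasing set function $v$ with $v(\emptyset)=0$ and a set $S$ such that $v(S)=a$, $v(\mathcal F)<1$, and $\varphi$ is not flat at $v$ in direction $\mathbf e_S$.*

***Proof.*** Suppose not. By homogeneity, $\varphi$ is then flat at $v$ in direction $\mathbf e_S$ whenever $v$ is strictly increasing and $v(S)>a\,v(\mathcal F)$. Choose a strictly increasing $v_0$ satisfying this inequality for all nonempty $S$. For example, take $v_0(S)=M+|S|$ for $S\ne\emptyset$, with $M$ large. Let $P$ support $\varphi$ at $v_0$.

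Let $\mathcal U$ be a nonempty upward-closed family of nonempty sets, with indicator $\mathbf 1_{\mathcal U}$. For $s$ in an open interval containing $[0,\infty)$, the function $v_0+s\mathbf 1_{\mathcal U}$ is strictly increasing and satisfies the inequality for every $S\in\mathcal U$. So $\varphi$ is flat there in direction $\mathbf 1_{\mathcal U}$. It follows that $s\mapsto(\varphi-P)(v_0+s\mathbf 1_{\mathcal U})$ is affine on the interval. It is non-negative and vanishes at the interior point $0$, so it is zero. Dividing by $s\to\infty$ gives $\varphi(\mathbf 1_{\mathcal U})=P(\mathbf 1_{\mathcal U})$.

Every valid $v$ is a non-negative combination of such indicators, namely those of its upper level sets. Sublinearity gives $\varphi(v)\le P(v)$. Thus $\varphi=P$ on all valid set functions, contrary to the hypothesis. $\square$

***Proof of Theorem 3.*** Let $V(A)=V(B)=a\in(0,1)$, with any joint law. We show that $\lambda(A)=\lambda(B)$.

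*Step 1: a chain from $A$ to $B$.* Take $v,S$ from Lemma 7. Choose $N\ge2$ such that $|v(T)-a|\ge1/N$ whenever $v(T)\ne a$. Let $U$ be uniform on $\{1,\dots,N\}$. For $0\le k\le N$, let $M_k$ equal $(U,B)$ if $U\le k$ and $(U,A)$ otherwise. Then $V(M_k)=a$ by (V2). Property 4 gives $\lambda(M_0)=\lambda(A)$ and $\lambda(M_N)=\lambda(B)$. It suffices to show, for fixed $k\ge1$, that
$$\xi:=\lambda(M_k)-\lambda(M_{k-1})=0.$$

*Step 2: two families that differ only at $S$.* The observations $M_k$ and $M_{k-1}$ agree unless $U=k$. Let $M^-$ and $M^+$ agree with them when $U\ne k$. When $U=k$, set $M^-=(U,*)$ and $M^+=(U,A,B,Y)$. Then $M^-$ is a function of each of $M_k,M_{k-1}$, and both are functions of $M^+$. By (V2), their values are
$$a^-=a-\frac aN,\qquad a^+=a+\frac{1-a}N.$$
Every $v(T)\ne a$ lies in $[0,a^-]$ or in $[a^+,1)$. Put $\theta_T=v(T)/a^-$ in the first case and $\theta_T=(v(T)-a^+)/(1-a^+)$ in the second. Let $\Theta$ be uniform on $[0,1]$, and let the finite variable $G$ record which events $\{\Theta\le\theta_T\}$ occur. Let $Z_\emptyset$ be constant, and for $T\neq\emptyset$ define $Z_T$ as follows.

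- If $v(T)<a$, it is $(G,M^-)$ when $\Theta\le\theta_T$, and $(G,*)$ otherwise.
- If $v(T)=a$, it is $(G,M_k)$.
- If $v(T)>a$, it is $(G,M^+,Y)$ when $\Theta\le\theta_T$, and $(G,M^+,*)$ otherwise.

By (V2), $V(Z_T)=v(T)$. The family is nested because $v$ is strictly increasing. No other set of value $a$ is comparable with $S$, so the family stays nested when $Z_S$ alone is replaced by $(G,M_{k-1})$.

Let $\ell$ and $\ell'$ be the random set functions $T\mapsto\lambda(Z_T)$ of the original and modified families. Both have mean $v$, and $\ell-\ell'=\xi\,\mathbf e_S$ by Property 4.

*Step 3: equality in Jensen's inequality.* Let $P$ support $\varphi$ at $v$, with contact set $\mathcal K$. Lemma 6 and consistency give $\mathbb E\varphi(\ell)=\varphi(v)=\mathbb EP(\ell)$. Hence $\ell\in\mathcal K$ almost surely, and likewise $\ell'\in\mathcal K$.

At every outcome, each of $\ell'+\xi_+\mathbf e_S$ and $\ell'-\xi_-\mathbf e_S$ equals $\ell$ or $\ell'$. Their means therefore lie in $\mathcal K$. These means are $v\pm\tau\mathbf e_S$, where $\tau=\mathbb E\xi_+=\mathbb E\xi_-$. Since $\varphi$ is not flat at $v$ in direction $\mathbf e_S$, we get $\tau=0$, and so $\xi=0$.

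*Step 4: conclusion.* If $V(Z)=t\in(0,1)$, then $\lambda(Z)=\lambda(R_t)$ with a fresh coin. Conditioning on $(Z,Y)$ gives $\lambda(Z)=u_t$. By strict concavity, $V(Z)=0$ means that $Z$ is independent of $Y$, and $V(Z)=1$ means that $Z$ determines $Y$. Properties 2 and 4 then give $\lambda(Z)=0=u_0$ and $\lambda(Z)=\lambda(Y)=u_1$, respectively. Take $g(Y,t)=u_t$. $\square$

### B.4 Theorem 4

Define the non-decreasing function
$$\omega(\varepsilon)=\sup\big\{\|\lambda(B)-\lambda(A)\|:\ A\text{ is a function of }B,\ V(B)-V(A)\le\varepsilon\big\}.$$
The next lemma adapts a familiar principle: a function whose mean increments at scale $h$ are $o(h)$ is constant (see [17]).

**Lemma 8.** *If the rule is personal, there is $c_0>0$ such that $\omega(\varepsilon)\ge c_0\sqrt\varepsilon$ for all $\varepsilon\in(0,1]$.*

***Proof.*** We may assume $\omega(\varepsilon)\to0$ as $\varepsilon\to0$, since otherwise $\omega$ is bounded below by a positive constant. Choose $Z$ with
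$$\rho:=\min_u\|\lambda(Z)-u(Y)\|>0,$$
where $u$ ranges over functions of the label. Write $p_z$ for the posterior at an outcome $z$ of positive probability.

*Step 1: paths of posteriors.* Let $Z^{(s)}$ equal $Z$ with probability $s$, and otherwise a copy of $Z$ independent of $(Z,Y)$. It has the same law as $Z$, and its posterior at $z$ is $\pi+s(p_z-\pi)$.

Let $\eta\in(0,\frac12)$ and $N\ge1$, and put $s_i=(1-\eta)i/N$. Draw an index $I$ with $\Pr(I=N)=1-\eta$ and $\Pr(I=i)=\eta/N$ for $0\le i<N$. Let $B=(I,Z^{(s_I)})$ if $I\ge1$, and $B=*$ if $I=0$. Write $b_{i,z}=(i,z)$ for $i\ge1$, and $b_{0,z}=*$. The posterior at $b_{i,z}$ is $\pi+s_i(p_z-\pi)$, which is at least $\eta\pi$ in every coordinate. So for all $i,z,y$,
$$\Pr(B=b_{i,z},Y=y)\ge\frac mN,\qquad m:=\eta^2\min_z\Pr(Z=z)\min_y\pi(y).\tag{7}$$

By (V1) and (V2), $V(B,Z)=V(Z)$ and $V(B)\ge(1-\eta)V(Z^{(1-\eta)})$. The last expression does not depend on $N$, and tends to $V(Z)$ as $\eta\to0$ because $H$ is continuous. Compare both $B$ and $Z$ with $(B,Z)$. We can then fix $\eta$ so that, for every $N$,
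$$\|\lambda(B)-\lambda(Z)\|\le2\,\omega\big(V(Z)-V(B)\big)\le\rho/2.$$

*Step 2: merging changes the local value.* Let $L(i,z,y)$ be the value of $\lambda(B)$ at $(b_{i,z},y)$. The function $u(y)=L(0,z,y)$ does not depend on $z$, and $\|\lambda(B)-u(Y)\|\ge\rho/2$. So there are $j,z,y$ with $|L(j,z,y)-L(0,z,y)|\ge\rho/2$. Fix these $z$ and $y$. Taking $\mathcal I$ to be either the even or the odd integers in $[0,N-1]$, we have
$$\sum_{i\in\mathcal I}|L(i+1,z,y)-L(i,z,y)|\ge\rho/4.$$
Let $A$ be obtained from $B$ by merging $b_{i,z}$ with $b_{i+1,z}$ for each $i\in\mathcal I$. These pairs are disjoint. When $Y=y$, the variable $\lambda(A)$ takes a single value on each pair. By (7) and the triangle inequality,
$$\|\lambda(B)-\lambda(A)\|\ge\frac{m\rho}{4N}.\tag{8}$$

*Step 3: merging barely changes the global value.* Since $\pi$ is interior, $h(s)=H(\pi+s(p_z-\pi))$ is concave on an open interval containing $[0,1-\eta]$. Its one-sided derivatives on $[0,1-\eta]$ are therefore bounded in absolute value by some $Q\ge1$. There are finitely many $z$, so $Q$ can be chosen independently of $z$ and $N$.

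Suppose the $i$th pair has masses $\alpha,\beta$, and let $\bar s=(\alpha s_i+\beta s_{i+1})/(\alpha+\beta)$. Bounding $h(\bar s)$ by the tangents at the two endpoints, the contribution of this pair to $V(B)-V(A)$ is
$$\alpha\big(h(\bar s)-h(s_i)\big)+\beta\big(h(\bar s)-h(s_{i+1})\big)\le\frac{\alpha\beta}{\alpha+\beta}\,(s_{i+1}-s_i)\,\big(h'_+(s_i)-h'_-(s_{i+1})\big).$$
The first factor is at most $\alpha\le1/N$, and the second is at most $1/N$. The third factors sum to at most $2Q$ over $i\in\mathcal I$. Hence $V(B)-V(A)\le2Q/N^2$.

Taking $N=\lceil\sqrt{2Q/\varepsilon}\,\rceil\le2\sqrt{2Q/\varepsilon}$ in (8) proves the lemma. $\square$

***Proof of Theorem 4.*** Put $\kappa=c_0\sqrt\varepsilon/2$. Lemma 8 gives an observation $B$ and a function $A$ of it with $V(B)-V(A)\le\varepsilon$ and $\|\lambda(B)-\lambda(A)\|\ge\kappa$. Code $B$ in $\mathbb Z_q$, take a uniform key $K$, and put $K'=B+K$. Consider three data sets:
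$$(X_g,X_f)=(A,K'),\qquad\big((A,K'),K\big),\qquad(B,K).$$
In each, $V(X_f)=0$. The global contributions of $f$ in the context $\{g\}$ are $0$, $V(B)-V(A)$ and $0$. So the global MCI of $f$ is at most $\varepsilon$ in all three.

Let $D_1,D_2,D_3$ be the local contributions of $f$ in that context. Since $(A,K',K)$ is a recoding of $(B,K)$,
$$D_1+D_2-D_3=\lambda(B)-\lambda(A).$$
Choose a data set whose contribution $D$ satisfies $\|D\|\ge\kappa/3$, and write $D_0=\lambda(X_f)$ there. The local scores of $f$ are
$$\mathrm{Sh}=\tfrac12(D+D_0),\qquad\mathrm{MCI}=\mathrm{Sh}+\tfrac12|D-D_0|,$$
and $\mathbb E\,\mathrm{Sh}\ge0$. If $\|D_0\|\le\kappa/6$, then both $\mathbb E|\mathrm{Sh}|$ and $\mathbb E\,\mathrm{MCI}$ are at least $\kappa/12$. Otherwise, use the data set consisting of two identical copies of $X_f$. There the global MCI is $0$, and both means equal $\|D_0\|/2>\kappa/12$. So $c=c_0/24$ works.

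For optimality, take pointwise information in nats. A local marginal contribution has the form $D=\log(p'(Y)/p(Y))$, where $p$ and $p'$ are the posteriors before and after adding $f$. Suppose $\mathbb ED=\mathbb E\,\mathrm{KL}(p'\Vert p)\le\varepsilon$. By $\log t\le t-1$, Pinsker's inequality and Jensen's inequality,
$$\mathbb ED_-\le\mathbb E\sum_y\big(p(y)-p'(y)\big)_+\le\sqrt{\varepsilon/2}.$$
Hence $\|D\|\le\varepsilon+\sqrt{2\varepsilon}$ in every context. With two features, both means in the theorem are at most twice this bound. $\square$

## C Scope of the Assumptions

### C.1 Gaussian regression

Let $Y$ be standard normal and jointly Gaussian with the features, and let the global value be $R^2$. Suppose the local value of $S$ is $\Lambda(t;m,y)$, where $t$ is the $R^2$ of $X_S$, $m=\mathbb E[Y\mid X_S=x_S]$, and $\Lambda$ is measurable in $(m,y)$. Assume that it is integrable and satisfies Property 1.

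**Proposition 9.** *If this rule is consistent for MCI on all Gaussian data sets with two scalar features, then for every $t\in(0,1)$, $\Lambda(t;m,y)$ agrees almost everywhere with a function of $y$.*

***Proof.*** Write $t=a^2+b^2$ with $a>b>0$. Take standardized features with correlations $a,b$ with $Y$, and correlation $r$ with each other. For $r=0$, the best prediction is $ax_1+bx_2$. For $r=2ab/t<1$, the normal equations give the prediction $\gamma(ax_1-bx_2)$, where $\gamma=t/(a^2-b^2)$.

In both cases $R^2=t<1$. So both laws exist, have positive densities on $\mathbb R^3$, and have zero global interaction. By (1), the local interaction vanishes almost surely in each. Thus, for Lebesgue-almost every $(x_1,x_2,y)$,
$$\Lambda(t;ax_1+bx_2,y)=\Lambda(a^2;ax_1,y)+\Lambda(b^2;bx_2,y)=\Lambda(t;\gamma(ax_1-bx_2),y).$$
The two predictions are linearly independent forms in $(x_1,x_2)$. Hence $\Lambda(t;m,y)=\Lambda(t;m',y)$ for almost every $(m,m',y)$, and Fubini's theorem completes the proof. $\square$

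### C.2 Hypotheses that cannot be dropped

*Information Dependence.* Without Property 2, the rule $w(x,y)V(X_S)$ is consistent for MCI for any $w\ge0$ of mean one. It can be personal because the value of $S$ may depend on features outside $S$.

*Homogeneity in Theorem 3.* Take the rule (6), and choose $t_0\in(0,V(Y))$ different from the value of an observation with posterior law $\mu$. For small $c$, the variable $\lambda(Z)$ never lies on the opposite side of $t_0$ from $V(Z)$. So this personal rule is consistent for the convex score $|v(\{f\})-t_0|$.

*Convexity in Theorem 3.* Fix a posterior law with two distinct interior atoms, of masses $\frac23$ and $\frac13$. For observations with this posterior law, let $\lambda(Z)$ equal $V(Z)/2$ on the first atom and $2V(Z)$ on the second. For all others, let $\lambda(Z)=V(Z)$. This personal rule is consistent for the positively homogeneous score
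$$\varphi(v,f)=v(\{f\})\,\psi\big(\log_2\big(v(\mathcal F)/v(\{f\})\big)\big),$$
where $\psi$ is any function of period one, and the score is $0$ unless both values are positive.
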